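\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\oo}{\mathbf o}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title[Separation with one hidden layer]{Geometric separation with one hidden layer: the optimal width and a critical dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a network with one hidden layer of width $N$ can isolate a compact set $B\subset\R^n$, $n\ge3$. If the network is at least $1$ on $B$, its smallest possible size outside a bounded neighborhood of $B$ is
$$N^{-1+o(1)}\inf\Big\{\sum_j(1+N\diam E_j)^{\frac{n-2}{2n-2}}\ \Big|\ B\subset\bigcup_jE_j\Big\}.$$
The upper bound holds for every $B$. The lower bound holds for every $B$ after an arbitrarily small random $C^1$ deformation, which cannot be omitted. In particular there is a phase transition at dimension $\frac{n-2}{2n-2}$, above which a set in general position is as hard to isolate as a solid ball. The results hold for ReLU networks with arbitrary parameters and for the standard sigmoids with polynomially bounded parameters.
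\end{abstract}

\maketitle

\section{Introduction}

A neural network with one hidden layer can approximate every continuous function on a compact set \cite{cybenko,leshno}, but it cannot act locally. Each neuron is constant along hyperplanes, so what the network does near one set is felt far away. Chui, Li and Mhaskar \cite{clm1,clm2} identified this obstruction and showed that a second hidden layer removes it; see also \cite{wang}. No nonzero network with one hidden layer vanishes at infinity in dimension at least two, although such networks do approximate all continuous functions vanishing at infinity, uniformly on $\R^n$ \cite{nuland} (see also \cite{ito}).

Sung \cite{sung} recently based a construction of universal approximators on Urysohn-type separation lemmas valid on all of $\R^n$. By averaging over rotations, that paper separates a point from a closed set with one hidden layer. It uses a second layer to separate a compact set from a closed set, and it gives no bounds on the width. This leads to a quantitative question: what does it cost to do without the second layer, and how does the cost change as the point grows into a general compact set?

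Let $B$ be compact and let $A$ be the complement of a bounded open neighborhood of $B$. Among the networks $F$ with one hidden layer of width $N$ such that $F\ge1$ on $B$, let $\epsilon_N$ be the infimum of $\sup_A|F|$. We call it the \emph{leakage}. With a second ReLU layer the leakage is zero at a fixed width, since $\max(0,2F-1)$ vanishes on $A$ as soon as $\sup_A|F|\le\frac12$. The known rates for shallow networks on bounded domains \cite{bach,mao,siegel} do not determine $\epsilon_N$, because $A$ is unbounded. Nor do the rates on sets of low dimension \cite{nagler}, which impose nothing away from the set. We know of no earlier result describing how $\epsilon_N$ depends on the geometry of $B$.

In this paper we show that, for $n\ge 3$ and $B$ in general position, $\epsilon_N$ is given by a single geometric quantity:
$$\epsilon_N=N^{-1+o(1)}\inf\Big\{\sum_j(1+N\diam E_j)^{s}\ \Big|\ B\subset\bigcup_jE_j\Big\},\qquad s=\frac{n-2}{2n-2}.$$
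No regularity of $B$ is assumed. If $B$ has Hausdorff and Minkowski dimension $t$, the width needed for leakage $\epsilon$ is therefore
$$\epsilon^{-\frac1{1-t}+o(1)}\quad\text{for }t\le s,\qquad\qquad\epsilon^{-2+\frac2n+o(1)}\quad\text{for }t\ge s.$$
The same exponents hold for separating functions with values in $[0,1]$, as in \cite{sung}. The critical dimension $s$ is always less than $\frac12$. In $\R^3$, a typical Cantor set of dimension $\frac14$ is already as expensive as a ball.

The upper bound superposes flat bumps with random orientations, one family for each scale of an optimal cover. The bumps are discretized by geometric discrepancy theory, whose use for networks is familiar from \cite{bach,mao,siegel}. The main work is the lower bound. We prove that a network bounded by $1$ outside the unit ball has integral at most $N^{1-s+o(1)}$ against any measure on the ball that does not concentrate on slabs. The proof takes place in the space of hyperplanes, where the network becomes $N$ points, and it tests the network at a distance chosen according to the local density of these points. It draws on the Fourier view of shallow networks in \cite{eldan}, on Roth's use of empty boxes \cite{roth}, and on the Logvinenko--Sereda principle \cite{ls}.

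There are three limitations. All estimates are up to factors $N^{o(1)}$. For sigmoids, though not for ReLU, the parameters are assumed polynomially bounded. Finally, general position is produced by a small random $C^1$ diffeomorphism. Something of this kind is necessary, since a straight segment turns out to be as cheap as a point. For undeformed sets we prove a lower bound in terms of slabs, which is sharp in many cases.

\section{Preliminaries}

Throughout, $n\ge3$ and
$$d:=n-1,\qquad s:=\frac{n-2}{2n-2},\qquad\alpha:=1-s=\frac12+\frac1{2d}.$$
Thus $0<s<\frac12<\alpha<1$. The open ball of radius $r$ about $x$ is $B_r(x)$, the origin is $\oo$, and $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$.

The activation is either the ReLU $\tau(t)=\max(0,t)$ or a sigmoid $\sigma$ such that $\sigma(-\infty)=0$ and $\sigma'$ is a probability density in the Schwartz class. Up to an affine normalization this includes the logistic function, $\tanh$ and the error function. Let $\mathcal N_2(N)$ be the set of functions
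$$F(x)=c_0+\sum_{j=1}^Nc_j\,\tau(a_j\cdot x+b_j),$$
or the same with $\sigma$ in place of $\tau$. For $\tau$ the parameters are arbitrary. For $\sigma$ they are bounded by $N^\kappa$, where $\kappa\ge5$ is any fixed number.

Let $B\subset\R^n$ be nonempty and compact, and let $A$ be a closed set disjoint from $B$ with bounded complement. Define
$$\epsilon_N(A,B):=\inf\{\sup\nolimits_A|F|\ \mid\ F\in\mathcal N_2(N),\ F\ge1\text{ on }B\}.$$
Let $\epsilon_N^*(A,B)$ be the infimum of those $\epsilon$ for which some $h\in\mathcal N_2(N)$ satisfies
$$h\le\epsilon\text{ on }B,\qquad h\ge1-\epsilon\text{ on }A,\qquad h(\R^n)\subseteq[0,1].$$
For such $h$ with $\epsilon\le\frac12$, the function $2(1-h)$ is at least $1$ on $B$ and has leakage at most $2\epsilon$.

A \emph{slab} is a set $S=\{x\mid b\le e\cdot x\le b'\}$ with $|e|=1$, and its width is $|S|=b'-b$. A positive measure $\mu$ is called \emph{$N$-spread} if $\mu(S)\le(|S|+1/N)^s$ for every slab $S$. We measure the size of $B$ in three ways:
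\begin{itemize}
\item $m_N(B)$ is the least number of balls of radius $1/N$ centered in $B$ that cover $B$;
\item $\mathcal H_N(B)$ is the infimum of $\sum_j(\diam E_j+1/N)^s$ over finite covers $\{E_j\}$ of $B$;
\item $\mathcal C_N(B)$ is the supremum of the masses of $N$-spread measures on $B$.
\end{itemize}
Clearly $N^{-s}\le\mathcal C_N(B)\le\mathcal H_N(B)\le(\diam B+1)^s$.

We always take $N$ large. We write $X\lessapprox Y$ if for every $\eta>0$ one has $X\le C_\eta N^\eta Y$ for all large $N$. In the proofs $\eta$ is small and fixed, and
$$L:=N^\eta.$$
Constants $c,C$ may depend on $n,\sigma,\kappa,\eta$, on a lower bound for $\dist(A,B)$, and on the radius of a ball about $\oo$ containing $\R^n\setminus A$. They do not otherwise depend on $A$ or $B$.

We shall use three standard facts. The first is the discrepancy bound of Matou\v sek, Welzl and Wernisch \cite{mww}. Let $\nu$ be an absolutely continuous probability measure on $\R^d$ or on the sphere $S^d$. For each integer $P\ge1$ there is a set of at most $P$ points in the support of $\nu$ whose uniform probability measure $\nu'$ satisfies
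\begin{equation}\label{disc}
|\nu(E)-\nu'(E)|\le CP^{-\alpha+\eta}
\end{equation}
for all closed half-spaces, respectively spherical caps, $E$. (In both cases the dual shatter function is $O(m^d)$. The result of \cite{mww} concerns finite point sets, and one first replaces $\nu$ by a large sample using \cite{vc}.)

Second, a sum $Z$ of independent indicator variables satisfies $\mathbb Ee^Z\le e^{2\mathbb EZ}$, so
\begin{equation}\label{chernoff}
\mathbb P(Z\ge2\mathbb EZ+t)\le e^{-t}.
\end{equation}

Third, for any fixed ball there is a family $\mathcal S_N$ of $N^{O(1)}$ slabs of width at least $1/N$ with the following property: the part of any slab $S$ inside the ball lies in some $S'\in\mathcal S_N$ with $|S'|\le|S|+C/N$. It is obtained by rounding normals and offsets.

We also need Frostman's construction \cite{mattila}, stopped at scale $1/N$.

\begin{Lemma}\label{frostman}
There are a finitely supported measure $\mu$ on $B$ and a cover $\mathcal Q$ of $B$ by disjoint dyadic cubes of sides $\ell(Q)\in[1/N,1]$ such that $\mu(Q)=\ell(Q)^s$ for $Q\in\mathcal Q$,
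$$c\,\mathcal H_N(B)\le\mu(B)=\sum_{Q\in\mathcal Q}\ell(Q)^s\le C\,\mathcal H_N(B),$$
and, for all $x\in\R^n$ and $\beta\ge1/N$,
\begin{equation}\label{potential}
\int\min\Big(1,\frac\beta{|x-x'|}\Big)\,d\mu(x')\le C\beta^s.
\end{equation}
\end{Lemma}
\begin{proof}
Consider half-open dyadic cubes with sides between $\delta_0$ and $1$, where $\delta_0\in[1/N,2/N)$ is a power of two. For a smallest cube put $h(Q)=\delta_0^s$ if it meets $B$, and $h(Q)=0$ otherwise. For a larger cube let $h(Q)$ be the minimum of $\ell(Q)^s$ and the sum of $h$ over its children. Give each unit cube the mass $h(Q)$, pass mass to children in proportion to $h$, and place the mass of each smallest cube at a point of $B$ in it.

Then $\mu(Q)\le h(Q)\le\ell(Q)^s$ for all these cubes. Hence $\mu(E)\le C(\diam E+1/N)^s$ for every set $E$. This gives $\mu(B)\le C\mathcal H_N(B)$, and it gives \eqref{potential} by summing over dyadic annuli, since $s<1$.

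Let $\mathcal Q$ consist of the maximal cubes with $h(Q)=\ell(Q)^s$. They cover $B$. On each of their strict ancestors $h$ equals the sum over the children, so $\mu(Q)=h(Q)$ for $Q\in\mathcal Q$. Using $\mathcal Q$ in the definition of $\mathcal H_N(B)$ gives the remaining inequality.
\end{proof}

\section{Separation lemmas with width bounds}

In this section we dilate so that $\R^n\setminus A\subseteq B_1(\oo)$. This changes $m_N$, $\mathcal H_N$ and $\mathcal C_N$ by bounded factors. Let $A^+$ and $B^+$ be the closed $1/N$-neighborhoods of $A$ and $B$. Our networks will have width $O(N\log N)$ and, for $\sigma$, parameters $O(N^4)$. This is enough for estimates with $\lessapprox$, because we can run the constructions with $\lfloor N/\log^2N\rfloor$ in place of $N$.

We first show that one may work with indicators of slabs.

\begin{Lemma}\label{transfer}
Let $F=\sum_jc_j1_{S_j}$ have $O(N\log N)$ terms, where $|c_j|\le C$ and the boundary hyperplanes of the slabs $S_j$ meet $B_3(\oo)$. For either activation there is a network $\tilde F$ of width $O(N\log N)$ with parameters $O(N^4)$ such that $\inf F\le\tilde F\le\sup F$ and
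$$\inf_{|x'-x|\le1/N}F(x')-N^{-2}\le\tilde F(x)\le\sup_{|x'-x|\le1/N}F(x')+N^{-2}.$$
\end{Lemma}
\begin{proof}
In the ReLU case put $\sigma(t)=\tau(t)-\tau(t-1)$. Choose a unit vector $e$ whose inner product with the unit normal of each $S_j$ has absolute value at least $c/(N\log N)$; a random $e$ does this with positive probability. Set
$$\tilde F(x):=\int F(x-N^{-2}te)\,\sigma'(t)\,dt.$$
Each $1_{S_j}$ becomes a difference of two terms $\sigma(a\cdot x+b)$ with $|a|,|b|=O(N^4)$. The inequalities hold because $\sigma'$ is a probability density with mass $O(N^{-5})$ outside $[-N,N]$.
\end{proof}

The next lemma says that randomly oriented thin sets overlap little, uniformly on $\R^n$.

\begin{Lemma}\label{overlap}
Let $X_1,\dots,X_J$ be finite subsets of $B_1(\oo)$ and let $\beta,\theta\in[1/N,1]$. There are unit vectors $e_1,\dots,e_J$ such that the sets
$$\Gamma_j:=\{x\mid\ |e_j\cdot(x-p)|\le\beta+\theta|x-p|\text{ for some }p\in X_j\}$$
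satisfy, for every $x\in\R^n$,
$$\sum_j1_{\Gamma_j}(x)\le C\big(V(x)+\log N\big),\qquad V(x):=\sum_j\sum_{p\in X_j}\Big(\min\Big(1,\frac\beta{|x-p|}\Big)+\theta\Big).$$
\end{Lemma}
\begin{proof}
Choose the $e_j$ independently and uniformly. Define $\Gamma_j^*$ like $\Gamma_j$, with $\beta$ and $\theta$ multiplied by a large constant. Given $x$, let $x^*$ be a point of $N^{-1}\mathbb Z^n$ nearest to $x$ if $|x|\le N$, and nearest to $Nx/|x|$ otherwise.

Then $x\in\Gamma_j$ implies $x^*\in\Gamma_j^*$, and $V(x^*)\le CV(x)$. For $|x|\le N$ this follows from $|x-x^*|\le C\beta$. For $|x|>N$ it follows because $x\in\Gamma_j$ forces $|e_j\cdot x|\le4\theta|x|$, and because $1/|x^*-p|\le C\theta$.

A coordinate of $e_j$ has bounded density, so $\sum_j\mathbb P(x^*\in\Gamma_j^*)\le CV(x^*)$. There are only $N^{O(1)}$ points $x^*$, so \eqref{chernoff} and a union bound finish the proof.
\end{proof}

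We can now build separating functions with values in $[0,1]$.

\begin{Lemma}\label{urysohn}
$\epsilon_N^*(A,B)\lessapprox N^{-1}\min(m_N(B),N^s)$.
\end{Lemma}
\begin{proof}
\emph{The bound $m_N(B)/N$.} We may assume $m:=m_N(B)\le N$. Let $X$ be the set of centers of a minimal cover and put $D=\lceil N/m\rceil$. Apply Lemma \ref{overlap} with $D$ copies of $X$, $\beta=2/N$ and $\theta=1/N$. The set
$$E_j=\{x\mid\ |e_j\cdot(x-p)|\le2/N\text{ for some }p\in X\}$$
is a union of at most $m$ disjoint slabs, and $B^+\subseteq E_j\subseteq\Gamma_j$. So $F=\frac1D\sum_j1_{E_j}$ has values in $[0,1]$ and equals $1$ on $B^+$. On $A^+$ we have $V\le CDm/N\le C$, and hence $F\le C(\log N)/D$. Take $h=1-\tilde F$.

\emph{The bound $N^{-\alpha}$.} Let $f$ be a smooth function with $0\le f\le1$, $f=1$ on $B$ and $f=0$ on $A$. It suffices to find a network $F$ with $\epsilon:=\sup_{\R^n}|F-f|\lessapprox N^{-\alpha}$, for then $h=1-(F+\epsilon)/(1+2\epsilon)$ works. Fourier inversion in polar coordinates gives the Radon representation
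$$f(x)=\int_{S^d}g_a(a\cdot x)\,da,\qquad g_a(t)=c\int_\R|\omega|^d\hat f(\omega a)e^{i\omega t}\,d\omega.$$
Since $d\ge2$, two integrations by parts give $|g_a^{(k)}(t)|\le C_k(1+|t|)^{-2}$ for all $k$.

Put $\alpha'=\alpha-\eta$ and $q=1/(1+\alpha')>\frac12$. We claim that, uniformly in $a$ and $t$,
\begin{equation}\label{expansion}
g_a(t)=\sum_kc_k(a)\phi_k(t)+O(N^{-1}),\qquad|c_k(a)|\le\gamma_k,\qquad\Sigma:=\sum_k\gamma_k^q\le CL,
\end{equation}
where each $\phi_k$ is a univariate network with at most three neurons, of supremum and total variation at most $2$.

For $\tau$ use the Faber--Schauder expansion in hat functions. The coefficient of the hat of level $j\ge0$ centered at $t$ is $O(4^{-j}(1+|t|)^{-2})$. Thus $\Sigma\le C\sum_j2^j4^{-jq}<\infty$.

For $\sigma$, let $Tg=g-L\sigma'(L\,\cdot)*g$, take an integer $M\ge1/\eta$, and put $\tilde g_a=\sum_{l<M}T^lg_a$. The function $\tilde g_a$ obeys the same bounds as $g_a$. Since $\|Tg\|_\infty\le CL^{-1}\|g'\|_\infty$, we have
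$$g_a(t)=\int\sigma(L(t-b))\,\tilde g_a'(b)\,db+O(L^{-M}).$$
The $M$-th derivative in $b$ of the integrand has $L^1$ norm $O(L^M)$. By Poisson summation, replacing the integral by its Riemann sum on $L^{-2}\mathbb Z$ costs $O(L^{-M})$. This gives \eqref{expansion} with $\gamma_k=CL^{-2}(1+|k|L^{-2})^{-2}$.

Now let $P_k=\lfloor N\gamma_k^q/\Sigma\rfloor$. Up to a constant, $a\mapsto\phi_k(a\cdot x)$ is a superposition of indicators of caps with total weight at most $2$. Apply \eqref{disc} to the normalized positive and negative parts of $c_k(a)\,da$, or drop the term if $P_k=0$. This replaces $\int c_k(a)\phi_k(a\cdot x)\,da$ by at most $6P_k$ neurons, with error on $\R^n$ at most
$$C\gamma_k(1+P_k)^{-\alpha'}\le C\gamma_k^q(\Sigma/N)^{\alpha'}.$$
The total width is at most $6N$ and the total error is at most $CL^3N^{-\alpha}$. For $\sigma$ only terms with $|k|L^{-2}\le N$ survive, so the parameters are $O(N^2)$.
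\end{proof}

These two constructions use only the smallest and the largest scale. The next one uses every scale in between, at the price of allowing negative values.

\begin{Lemma}\label{content}
$\epsilon_N(A,B)\lessapprox N^{-\alpha}\mathcal H_N(B)$.
\end{Lemma}
\begin{proof}
Take $\mathcal Q$ and $\mu$ from Lemma \ref{frostman}. If some cube of $\mathcal Q$ has side greater than $L^{-6}$, then $\mathcal H_N(B)\ge cL^{-3}$ and the second construction in Lemma \ref{urysohn} is enough. So assume that all sides are at most $L^{-6}$.

\emph{Step 1: a flat bump.} Fix an integer $M\ge1/\eta$. Choose linear combinations $\psi_0,\dots,\psi_{M-1}$ of indicators of closed subintervals of $[-1,1]$ with $\int t^l\psi_k(t)\,dt=\delta_{kl}$ for $0\le k,l<M$. Put
$$g(t):=1_{[-1,1]}(t)-\sum_{k<M}L^{-k-1}\psi_k(t/L)\int_{-1}^1u^k\,du.$$
This function is supported in $[-L,L]$, differs from $1_{[-1,1]}$ by at most $C/L$, and is orthogonal to all polynomials of degree less than $M$.

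Let $\delta$ be a side occurring in $\mathcal Q$, and let $\chi$ be a smooth probability density supported in the unit ball of $\R^d$. Apply \eqref{disc} to $\chi(u)\,du$ with $P=\lceil N\delta\rceil$, and define
$$\Pi(y,z):=\int g(z+u\cdot y)\,d\nu'(u),\qquad(y,z)\in\R^d\times\R.$$
This is a combination of $O(N\delta)$ indicators of slabs. It vanishes unless $|z|\le L+|y|$, and
\begin{equation}\label{bump1}
\Pi\ge1_{\{|y|+|z|\le1\}}-C/L.
\end{equation}
Under $\chi(u)\,du$, the variable $u\cdot y$ has a density whose $M$-th derivative is $O(|y|^{-M-1})$. By Taylor's formula and the vanishing moments, $|\int g(z+u\cdot y)\chi(u)\,du|\le CL^{-M}\le C/N$ when $|y|\ge L^2$. Together with \eqref{disc} this gives
\begin{equation}\label{bump2}
|\Pi(y,z)|\le CL(N\delta)^{-\alpha}\qquad\text{for }|y|\ge L^2.
\end{equation}

\emph{Step 2: one scale.} Suppose that $\mathcal Q$ has $m$ cubes of side $\delta$, so that $m\delta^s\le C$. Put $D=\lceil1/(m\delta)\rceil$. Then
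$$mD\le C/\delta,\qquad D\ge c\,\delta^{s-1}\ge cL^3.$$
Choose a point of $B$ in each of these cubes, and let $p_1,\dots,p_{mD}$ list each chosen point $D$ times. With $C_1=2(\sqrt n+1)$, apply Lemma \ref{overlap} to $X_j=\{p_j\}$, $\beta=C_1L\delta$ and $\theta=C_1L^3\delta$. Identify $e_j^\perp$ isometrically with $\R^d$, write $x-p_j=y+ze_j$ with $y\in e_j^\perp$, and set
$$\Pi_j(x):=\Pi\Big(L^3y,\frac z{C_1\delta}\Big),\qquad F_\delta:=\frac1D\sum_j\Pi_j.$$
Then $\Pi_j$ vanishes outside $\Gamma_j$, and $F_\delta$ involves $O(N)$ slabs.

Let $x\in A^+$. For large $N$ we have $|x-p_j|\ge2/L$, so $V(x)\le CL^3$ and $x$ lies in at most $CL^3$ of the sets $\Gamma_j$. If $x\in\Gamma_j$, then $|z|\le\frac12|x-p_j|$, so $|y|\ge1/L$ and \eqref{bump2} applies to $\Pi_j(x)$. Therefore
\begin{equation}\label{scale1}
|F_\delta|\le CL^4m\delta\,(N\delta)^{-\alpha}=CL^4N^{-\alpha}\,m\delta^s\qquad\text{on }A^+.
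\end{equation}

For arbitrary $x$, each of the $m$ cubes has $\mu$-mass $\delta^s$, so \eqref{potential} gives $V(x)\le C(DL^s+L^3)\le CDL^s$. If $x$ is within $1/N$ of the cube containing $p_j$, then $|x-p_j|\le C_1\delta/2$ and the indicator in \eqref{bump1} equals $1$ for $\Pi_j(x)$. Hence
\begin{equation}\label{scale2}
F_\delta\ge1_{U_\delta}-CL^{s-1}\qquad\text{on }\R^n,
\end{equation}
where $U_\delta$ is the closed $1/N$-neighborhood of the union of the $m$ cubes.

\emph{Step 3: all scales.} There are $O(\log N)$ values of $\delta$. Let $F=2\sum_\delta F_\delta$. By \eqref{scale2}, $F\ge\frac32$ on $B^+$ for large $N$. By \eqref{scale1}, $|F|\le CL^4N^{-\alpha}\mathcal H_N(B)$ on $A^+$. Since $N^{-\alpha}\mathcal H_N(B)\ge N^{-1}$, Lemma \ref{transfer} completes the proof.
\end{proof}

\section{Leakage lemmas}

We now show that a network which is small outside the unit ball cannot be large on a spread measure inside it. Write $x=(y,z)\in\R^d\times\R$. Convolution with a function of one variable always acts on the last coordinate. We begin with a single frequency band
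$$\Omega:=\{\omega\in\R\mid\tfrac14\le|\omega|\le4\}.$$

\begin{Lemma}\label{band}
Let
$$G(y,z)=\sum_{j=1}^Ng_j(z+u_j\cdot y-b_j),$$
where $\hat g_j$ is supported in $\Omega$ and $|g_j(t)|\le C_MN^{c_0}(1+|t|)^{-M}$ for every $M$, with fixed constants $c_0$ and $C_M$. Suppose that $|G(y,z)|\le1$ whenever $|y|\ge1$. Then, uniformly over $\lambda>0$ and over $N$-spread measures $\mu$ on $B_1(\oo)$,
$$\int|G(y,\lambda z)|\,d\mu(y,z)\lessapprox N^\alpha.$$
\end{Lemma}
\begin{proof}
A point $p=(v,t)\in\R^d\times\R$ represents the hyperplane $z+v\cdot y=t$, and the $j$-th term of $G$ is represented by $p_j=(u_j,b_j)$. Let
$$\mathcal Rf(v,t):=\int_{\R^d}f(y,t-v\cdot y)\,dy$$
be the Radon transform in these coordinates. For integrable $f$, its Fourier transform in $t$ is $\hat f(\omega v,\omega)$. Fix a smooth $\zeta:\R^d\to[0,1]$ equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. For $r\ge1$ put
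$$H_r:=\mathcal R\big(\zeta(y/r)\,G\big).$$
Fix also $\rho$ with $\hat\rho\in C_c^\infty(\R\setminus\{0\})$ and $\hat\rho=1$ on $\Omega$.

\emph{Step 1: reduction to $H_1$.} Apply Fourier inversion to the Schwartz function $\zeta G$, writing the frequency as $(\omega v,\omega)$. For $|y|\le1$ we get
$$G(y,z)=\iint H_1(v,t)\,k(z+v\cdot y-t)\,dv\,dt,\qquad\hat k(\omega)=(2\pi)^{-d}|\omega|^d\hat\rho(\omega).$$
The kernel $k$ is a Schwartz function. We claim that
$$\int|k(\lambda z+v\cdot y-t)|\,d\mu(y,z)\le Cw(v,t),\qquad w(p):=(1+|p|)^{-s}+N^{-s}.$$
Indeed, let $\ell=|(v,\lambda)|$. Summing over slabs of width $1/\ell$, and using that $\mu$ has bounded mass, we bound the integral by $C\min(1,\ell^{-s}+N^{-s})$. This suffices when $|t|\le2\ell$. When $|t|>2\ell$, the argument of $k$ has absolute value at least $|t|/2$, and the integral is $O((1+|t|)^{-1})$. So it is enough to prove
\begin{equation}\label{goal}
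\int_{\R^n}|H_1|\,w\lessapprox N^\alpha.
\end{equation}

\emph{Step 2: $H_r$ is concentrated near the points $p_j$.} We have
\begin{equation}\label{formula}
H_r(v,t)=\frac{r^d}{2\pi}\sum_j\int_\Omega\hat g_j(\omega)\,\hat\zeta\big(r\omega(v-u_j)\big)\,e^{i\omega(t-b_j)}\,d\omega.
\end{equation}
Integration by parts in $\omega$ gives, for every $M$,
\begin{equation}\label{concentration}
|H_r(v,t)|\le C_MN^{c_0}r^d\sum_j\big(1+r|v-u_j|+|t-b_j|\big)^{-M}.
\end{equation}

\emph{Step 3: $H_r-H_1$ sees only the region where $G$ is small.} We claim that for all $\Lambda\ge1$ and all $p_0=(v_0,t_0)$,
\begin{equation}\label{energy}
\int_{B_\Lambda(p_0)}|H_r-H_1|^2\le C\Lambda r^n.
\end{equation}
The function $f=(\zeta(y/r)-\zeta(y))G$ is supported in $1\le|y|\le2r$, so $|f|\le1$. Moreover $H_r-H_1=\mathcal Rf=\rho*\mathcal Rf$. Let $f_0$ be the restriction of $f$ to $\{|z+v_0\cdot y-t_0|\le4\Lambda r\}$, and let $f_1=f-f_0$. By Plancherel's theorem,
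$$\|\rho*\mathcal Rf_0\|_2^2=\frac1{2\pi}\iint|\hat\rho(\omega)|^2|\omega|^{-d}|\hat f_0(\xi,\omega)|^2\,d\xi\,d\omega\le C\|f_0\|_2^2\le C\Lambda r^n.$$
If $(v,t)\in B_\Lambda(p_0)$ and $|t'-t|\le\Lambda r$, then $\mathcal Rf_1(v,t')=0$. Also $|\mathcal Rf_1|\le Cr^d$ everywhere. Hence $|\rho*\mathcal Rf_1|\le Cr^d(\Lambda r)^{-n}$ on $B_\Lambda(p_0)$, and \eqref{energy} follows.

\emph{Step 4: a local choice of $r$.} Tile $\R^n$ by unit cubes $T$. Let $D_T$ be the number of indices $j$ with $\dist(p_j,T)\le L$, so that $\sum_TD_T\le CL^nN$. If $D_T=0$ put $r_T=1$. Otherwise let $r_T$ be the least power of two with $r_T\ge L^2D_T^{1/d}$. Then $r_T^d\le CL^{2d}N$, and the number $n_r$ of cubes with $r_T=r\ge2$ satisfies
\begin{equation}\label{count}
n_r\le CL^{3n}Nr^{-d}.
\end{equation}

Remove from $T$ all points $(v,t)$ such that $|v-u_j|\le L/r_T$ for one of these $D_T$ indices. The removed volume is at most $CD_T(L/r_T)^d\le CL^{-d}$. Let $E$ be the union of what remains of all cubes. On $E\cap T$ we have $r_T|v-u_j|+|t-b_j|\ge L$ for \emph{every} $j$. So \eqref{concentration}, with $M$ large in terms of $\eta$ and $c_0$, yields
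$$|H_{r_T}(p)|\le\frac CN\sum_j(1+|p-p_j|)^{-n-1}\qquad\text{for }p\in E\cap T.$$
The right side has bounded integral over $\R^n$. Consequently, for $\Lambda\ge1$,
$$\int_{E\cap B_\Lambda(\oo)}|H_1|\le C+\sum_{r\ge2}\ \sum_{\substack{T:\ r_T=r\\T\cap B_\Lambda(\oo)\ne\emptyset}}\|H_r-H_1\|_{L^2(T)}.$$

We estimate the inner sum in two ways. Applying \eqref{energy} to each cube gives $Cn_rr^{n/2}$. Applying the Cauchy--Schwarz inequality and then \eqref{energy} to one large ball gives $C(n_r\Lambda r^n)^{1/2}$. By \eqref{count}, the inner sum is at most
$$CL^{3n}\min\big(Nr^{1-n/2},\,(N\Lambda r)^{1/2}\big).$$
This minimum is at most $N$. It is also at most the weighted geometric mean
$$\big(Nr^{1-n/2}\big)^{\frac1{n-1}}\big((N\Lambda r)^{1/2}\big)^{\frac{n-2}{n-1}}=N^\alpha\Lambda^s,$$
in which $r$ cancels. This is where the critical dimension comes from. Since there are $O(\log N)$ values of $r$,
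$$\int_{E\cap B_\Lambda(\oo)}|H_1|\le CL^{3n}(\log N)\min(N,N^\alpha\Lambda^s).$$
Use the second bound on the unit ball and on dyadic shells up to radius $N$. Beyond that radius $w\le2N^{-s}$, and we use the first bound with $\Lambda\to\infty$. We obtain
\begin{equation}\label{good}
\int_E|H_1|\,w\le CL^{3n}(\log N)^2N^\alpha.
\end{equation}

\emph{Step 5: the removed set.} By \eqref{formula} and \eqref{concentration}, $H_1$ is integrable and its Fourier transform on $\R^n$ is supported in a fixed ball. So $H_1(p)=\int\varrho(p-p')H_1(p')\,dp'$ for a fixed Schwartz function $\varrho$ on $\R^n$. We have $w(p)\le(1+|p-p'|)w(p')$, and the complement of $E$ has volume at most $CL^{-d}$ in each unit cube. Hence
\begin{align*}
\int_{E^c}|H_1|\,w&\le\int|H_1(p')|\,w(p')\int_{E^c}|\varrho(p-p')|(1+|p-p'|)\,dp\,dp'\\
&\le CL^{-d}\int_{\R^n}|H_1|\,w.
\end{align*}
For large $N$ the factor $CL^{-d}$ is less than $\frac12$, so \eqref{good} implies \eqref{goal}.
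\end{proof}

Summing over the bands gives the inequality behind all our lower bounds.

\begin{Lemma}\label{leak}
Let $F$ be a network with one hidden layer of width $N$. In the case of $\sigma$, assume that its parameters are bounded by a fixed power of $N$. If $|F|\le1$ outside $B_1(\oo)$, then every $N$-spread measure $\mu$ on $B_1(\oo)$ satisfies
$$\int|F|\,d\mu\lessapprox N^\alpha.$$
\end{Lemma}
\begin{proof}
Fix an even real Schwartz function $\varphi$ on $\R$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Put $\varphi_\lambda(t)=\lambda\varphi(\lambda t)$ and $\psi_\lambda=\varphi_\lambda-\varphi_{\lambda/2}$. Let $R$ be a power of two comparable to a sufficiently large fixed power of $N$. Then
\begin{equation}\label{LP}
F=F*\varphi_{1/R}+\sum_{1/R<\lambda\le R}F*\psi_\lambda+(F-F*\varphi_R),
\end{equation}
where $\lambda$ runs over $O(\log N)$ powers of two. Put $G_\lambda(y,z)=(F*\psi_\lambda)(y,z/\lambda)$. The convolution acts only on $z$, so $|G_\lambda|\le\|\psi_1\|_1$ for $|y|\ge1$. We shall verify the following.
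\begin{itemize}
\item[(a)] $\sup|F|\le R$.
\item[(b)] Each $G_\lambda$ is a sum of $N$ terms of the form required in Lemma \ref{band}.
\item[(c)] $\int|F-F*\varphi_R|\,d\mu\le CN^\alpha$.
\end{itemize}
These suffice. On each line in the $z$-direction, $|F|\le1$ outside an interval of length $2$, so by (a) the first term of \eqref{LP} is bounded by a constant. The middle terms are handled by (b) and Lemma \ref{band}, and the last term by (c).

\emph{The case of $\sigma$.} Both $\sup|F|$ and the Lipschitz constant of $F$ are polynomially bounded, which gives (a) and (c). Neurons independent of $z$ are annihilated by $\psi_\lambda$. Any other neuron, with output weight $c_j$ and $z$-coefficient $\ell_j$, contributes to $G_\lambda$ a term $g_j(z+u_j\cdot y-b_j)$ with
$$\hat g_j(\omega)=\pm c_j\,\hat\psi_1(\omega)\,\frac{\widehat{\sigma'}(\lambda\omega/\ell_j)}{i\omega}.$$
Since $\widehat{\sigma'}$ is a Schwartz function, each derivative of $\hat g_j$ is $O(|c_j|)$, uniformly in $\lambda/\ell_j$. This gives (b).

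\emph{The case of $\tau$.} Here the parameters may be huge, and we first show that this does no harm. Group parallel neurons and write
$$F(y,z)=F_0(y)+\sum_jf_j(z+u_j\cdot y).$$
There are at most $N$ terms, the $u_j$ are distinct, and the $f_j$ are continuous and piecewise linear, with sets of breakpoints $Z_j$ satisfying $\sum_j\#Z_j\le N$. Let $\Delta_hf(t)=f(t+h)-2f(t)+f(t-h)$. Then $\Delta_hf_j(t)=0$ whenever $|h|\le\dist(t,Z_j)$.

Fix $j,t,h$. Move to infinity inside the hyperplane $z+u_j\cdot y=t$, along a $y$-direction not orthogonal to any $u_l-u_j$ with $l\ne j$. Eventually the second difference of $F$ in $z$ equals $\Delta_hf_j(t)$, because those of all other terms vanish. Hence $|\Delta_hf_j(t)|\le4$. Taking $h=2$ and summing over $j$ gives
\begin{equation}\label{crude}
\sup|F|\le2N+1,
\end{equation}
which proves (a).

The kernels are even, so
$$f_j*\psi_\lambda=\tfrac12\int\Delta_hf_j\,\psi_\lambda(h)\,dh,\qquad f_j*\varphi_\lambda-f_j=\tfrac12\int\Delta_hf_j\,\varphi_\lambda(h)\,dh.$$
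At a point $t$, both are at most $C_M(1+\lambda\dist(t,Z_j))^{-M}$ in absolute value. In particular,
$$|F-F*\varphi_R|\le C\sum_j\sum_{b\in Z_j}\big(1+R|z+u_j\cdot y-b|\big)^{-2}.$$
By summing over slabs of width at most $1/R$, each term has $\mu$-integral $O(N^{-s})$. This proves (c).

Finally, the function $(f_j*\psi_\lambda)(t/\lambda)$ has spectrum in $\{\frac12\le|\omega|\le2\}$ and decays rapidly away from $\lambda Z_j$. Cut it into pieces according to the nearest point of $\lambda Z_j$. Convolve each piece with a fixed Schwartz function whose Fourier transform is $1$ on this spectrum and is supported in $\Omega$. The sum is unchanged, and we get one term of the required form for each breakpoint. This proves (b).
\end{proof}

The upper bound involves covers by small sets, whereas Lemma \ref{leak} involves slabs. The two differ only when $B$ lines up along hyperplanes, and a small deformation destroys such alignments. Fix $\phi\in C_c^\infty((-1,1)^n)$ with $\phi=1$ on $[-\frac12,\frac12]^n$. Let $\xi_{j,m}$ be independent and uniformly distributed in $B_1(\oo)$, and define
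\begin{equation}\label{Phi}
\Phi(x):=x+\vartheta\sum_{j\ge1}\frac{2^{-j}}{j^2}\sum_{m\in\mathbb Z^n}\phi(2^jx-m)\,\xi_{j,m}.
\end{equation}
Then $\|\Phi-\mathrm{id}\|_{C^1}\le C\vartheta$. We fix any $\vartheta>0$ for which this is less than $\frac12$, so that $\Phi$ is a bi-Lipschitz $C^1$ diffeomorphism of $\R^n$. Its law does not depend on $B$. The next proof uses Berman's idea of local nondeterminism \cite{berman}.

\begin{Lemma}\label{generic}
For every nonempty compact $B$, almost surely $\mathcal H_N(B)\lessapprox\mathcal C_N(\Phi(B))$.
\end{Lemma}
\begin{proof}
Here constants may depend on $B$ and $\vartheta$. Let $\mu$ be given by Lemma \ref{frostman}, and let $S$ be a slab with $|S|\ge1/N$. For $x_1,\dots,x_k\in B$ and $l\ge2$, put $r_l=\min_{l'<l}|x_l-x_{l'}|$. We claim that
$$\mathbb P\big(\Phi(x_l)\in S\ \big|\ \Phi(x_1),\dots,\Phi(x_{l-1})\big)\le C(\log N)^2\min(1,|S|/r_l).$$
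This is trivial if $r_l<1/N$. Otherwise let $j\ge1$ be least with $2\sqrt n\,2^{-j}\le r_l$. Some bump $\phi(2^jx-m)$ equals $1$ at $x_l$ and vanishes at all earlier points. Condition on all the random vectors except $\xi_{j,m}$. Then the earlier images are determined, and $\Phi(x_l)$ is uniform in a ball of radius $\vartheta2^{-j}j^{-2}\ge cr_l/(\log N)^2$. The claim follows.

Integrating in $x_k,\dots,x_1$ successively and using \eqref{potential}, we get
$$\mathbb E\,\mu(\Phi^{-1}(S))^k\le C_k\big(|S|^s\log^2N\big)^{k-1}.$$
By Markov's inequality,
$$\mathbb P\big(\mu(\Phi^{-1}(S))>L|S|^s\big)\le C_kN^{1-k\eta}(\log N)^{2k}.$$
Take the family $\mathcal S_N$ for a ball containing every possible $\Phi(B)$. If $k$ is large, these probabilities are summable over $S\in\mathcal S_N$ and over $N$. By the Borel--Cantelli lemma, almost surely $cL^{-1}\Phi_*\mu$ is $N$-spread for all large $N$. Its mass is at least $cL^{-1}\mathcal H_N(B)$. Now let $\eta\to0$ along a sequence.
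\end{proof}

\section{Main Theorem}

\begin{Theorem}\label{main}
Let $n\ge3$, $s=\frac{n-2}{2n-2}$ and $\alpha=1-s$, and let the activation be $\tau$ or $\sigma$. Let $B\subset\R^n$ be any nonempty compact set, $A$ a closed set disjoint from $B$ with bounded complement, and $\Phi$ the random diffeomorphism \eqref{Phi}.
\begin{itemize}
\item[(i)] We have
$$N^{-\alpha}\,\mathcal C_N(B)\lessapprox\epsilon_N(A,B)\lessapprox N^{-\alpha}\,\mathcal H_N(B),$$
and the lower bound also holds for $\epsilon_N^*(A,B)$.
\item[(ii)] Almost surely,
$$\epsilon_N(\Phi(A),\Phi(B))=N^{-\alpha+o(1)}\,\mathcal H_N(B).$$
\item[(iii)] If the Hausdorff and upper Minkowski dimensions of $B$ are both equal to $t$, then almost surely $\epsilon_N(\Phi(A),\Phi(B))$ and $\epsilon_N^*(\Phi(A),\Phi(B))$ are both equal to
$$N^{-1+\min(t,s)+o(1)}.$$
\end{itemize}
\end{Theorem}
\begin{proof}
(i) The upper bound is Lemma \ref{content}. For the lower bound, dilate so that $\R^n\setminus A\subseteq B_1(\oo)$. Suppose that $F\ge1$ on $B$ and $|F|\le\epsilon$ on $A$. Lemma \ref{leak}, applied to $F/(\epsilon+N^{-2})$, gives
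$$\mathcal C_N(B)\lessapprox N^\alpha(\epsilon+N^{-2}).$$
Since $N^{-\alpha}\mathcal C_N(B)\ge N^{-1}$, the term $N^{-2}$ can be dropped. For $\epsilon_N^*$ apply the same argument to $F=2(1-h)$.

(ii) Apply (i) to $\Phi(A)$ and $\Phi(B)$. As $\Phi$ is Lipschitz, $\mathcal H_N(\Phi(B))\le C\mathcal H_N(B)$. Lemma \ref{generic} gives the matching lower bound, for $\epsilon_N^*$ as well as for $\epsilon_N$.

(iii) We have $m_N(\Phi(B))\le N^{t+o(1)}$, so Lemma \ref{urysohn} gives the upper bound for $\epsilon_N^*$. Since $\mathcal H_N\le C\min(m_NN^{-s},1)$, part (i) gives it for $\epsilon_N$. Conversely, if $0<t'<\min(t,s)$, then $B$ has positive $t'$-dimensional Hausdorff content, and
$$(\diam E+1/N)^s\ge N^{t'-s}(\diam E)^{t'}.$$
Hence $\mathcal H_N(B)\ge N^{\min(t,s)-s-o(1)}$, and this is trivially true for $t=0$. The lower bounds now follow from the proof of (ii).
\end{proof}

Since $\alpha+s=1$, part (ii) is the formula stated in the introduction.

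For many sets no deformation is needed. If $B$ carries a probability measure with $\mu(S)\le C|S|^s$ for all slabs, then part (i) and Lemma \ref{urysohn} show that $\epsilon_N$ and $\epsilon_N^*$ are both $N^{-\alpha+o(1)}$. This applies to spheres and, by Frostman's lemma, to every compact set of Hausdorff dimension greater than $n-1+s$. In $\R^3$, where $s=\frac14$, it also applies to any arc of the curve $(u,u^2,u^3)$, whose intersection with a slab $S$ has length $O(|S|^{1/3})$.

The lower bound counts neurons, and it could not be obtained by counting their directions. The first construction in Lemma \ref{urysohn} uses only $D$ directions and has leakage $O((\log N)/D)$. So sums of $D$ unrestricted ridge functions achieve leakage at most $D^{-1+o(1)}$ for every set of upper Minkowski dimension less than $1$.

\section{Finite sets and segments}

For finite sets the uniformity of our estimates gives the joint dependence on the width and the number of points. Each point has to be paid for separately, until the set becomes as expensive as a ball.

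\begin{Theorem}
Let $A=\R^n\setminus B_1(\oo)$, let $p_1,p_2,\dots$ be independent and uniform in $B_{1/2}(\oo)$, and let $K_m=\{p_1,\dots,p_m\}$. Almost surely, $\epsilon_N(A,K_m)$ and $\epsilon_N^*(A,K_m)$ are both equal to
$$N^{-1+o(1)}\min(m,N^s)$$
as $N\to\infty$, uniformly in $m\ge1$.
\end{Theorem}
\begin{proof}
The upper bounds are Lemmas \ref{urysohn} and \ref{content}. Put $m_0=\lceil N^s\rceil$. Apply \eqref{chernoff} to the slabs of $\mathcal S_N$ and use the Borel--Cantelli lemma. Almost surely, for all large $N$, every slab $S$ contains at most $C(m_0\min(|S|,1)+\log N)$ points of $K_{m_0}$. So the measure giving mass $cN^{-s}/\log N$ to each point of $K_{\min(m,m_0)}$ is $N$-spread. Now apply Theorem \ref{main}(i).
\end{proof}

Finally we show that the deformation in Theorem \ref{main}(ii) cannot be omitted. A segment has dimension $1$, so its deformed image has leakage $N^{-\alpha+o(1)}$. The segment itself is much cheaper.

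\begin{Theorem}
Let $B$ be a line segment, let $A$ be as in Theorem \ref{main}, and let the activation be $\tau$. Then $\epsilon_N(A,B)$ and $\epsilon_N^*(A,B)$ lie between $c/N$ and $C/N$.
\end{Theorem}
\begin{proof}
The lower bound follows from \eqref{crude}. For the upper bound, assume that $B=\{(y,z)\mid y=0,\ |z|\le1\}$, and fix $\beta\in(0,1)$ with $2\beta<\dist(A,B)$. Let $g:\R\to[0,1]$ be the trapezoid, made of four neurons, which equals $1$ on $[-1,1]$ and vanishes outside $[-1-\beta,1+\beta]$. Let $D=\lfloor N/4\rfloor$, and choose unit vectors $e_1,\dots,e_D\in\R^d$, any $d$ of which are linearly independent. For large $R$ put
$$F(y,z):=\frac1D\sum_{j=1}^Dg(z+R^je_j\cdot y).$$
Then $0\le F\le1$, and $F=1$ on $B$.

Suppose that $n$ terms, with indices $j_0<j_1<\dots<j_d$, are nonzero at $(y,z)$. Subtracting their arguments gives
$$|(e_{j_k}-R^{j_0-j_k}e_{j_0})\cdot y|\le4R^{-j_0-1}\qquad(k=1,\dots,d).$$
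For large $R$ this implies $|y|\le C'R^{-j_0-1}$, where $C'$ depends only on the vectors $e_j$. The term $j_0$ then gives $|z|\le1+\beta+C'/R$. So for large $R$ the point lies within $2\beta$ of $B$, and hence outside $A$. Therefore $F\le(n-1)/D$ on $A$, and $F$ and $h=1-F$ are the desired networks.
\end{proof}

\end{document}
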